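# Bit-Exact Step Parallel Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The step-parallel optimizer PASO (Lu et al., 2026) is guaranteed to recover $T$ gradient steps exactly within $K\le T$ parallel rounds. This paper determines when exact recovery takes far fewer rounds. In real arithmetic, or with rounding to nearest, no algorithm improves on $T$. With stochastically rounded weights, improvement is possible. For dimension $n$, smoothness $L$, step size $\eta$ and $p$ processors, we prove that: (1) a zero-tolerance sliding window reproduces every bit of the SGD trajectory in $\tilde O(1+T/p+\sqrt n\,\eta LT)$ expected rounds, with analogous bounds for momentum and Adam; (2) this bound, capped at $T$, is optimal up to logarithms among all algorithms, even on convex losses; (3) if the Hessian is Lipschitz and the grid is fine, a new algorithm replaces $\sqrt n$ by $1+\sqrt{n/p}$; (4) for $\eta LT\le1$, this smaller factor is optimal up to logarithms, already on quadratics.

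## 1. Introduction

A gradient method is a chain of dependent steps, and the length of that chain limits training speed. Lu et al. (2026) write the chain as a triangular system and solve it by fixed-point iteration on a sliding window.

Their theory has two parts. Their Proposition 3.4 gives exact convergence in $K\le T$ iterations, which certifies no speedup. Their Theorem P.3 can give $K<T$, but only approximately, under a contraction condition on the window, and with an error factor exponential in the number of blocks. Sharper analyses of Picard iteration for Lipschitz dynamics are also approximate.

We therefore ask: *can a parallel algorithm return the very same weights as the sequential optimizer in far fewer than $T$ rounds?* The answer depends on how weights are rounded. Under stochastic rounding, a standard rule in low-precision training (Gupta et al., 2015), two runs that share a seed can become identical long before triangularity forces them to.

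Our contributions are as follows:

- We prove exact convergence in about $\sqrt nL\sum_t\eta_t+T/p$ rounds, for every window size and step-size schedule, without convexity or contraction (Theorem 3.4).
- We give an exact algorithm for losses with Lipschitz Hessians whose round count depends only logarithmically on $n$ once $p\ge n$ (Theorem 3.5).
- We prove lower bounds against all randomized parallel algorithms (Proposition 3.2, Theorems 4.1 and 4.2).

## 2. Related Work

**Step Parallelism.** Termination within $T$ iterations for triangular systems appears in Song et al. (2021), and the sliding window in Shih et al. (2023). For Lipschitz drifts, Picard iteration reaches error $\epsilon$ in $O(\eta LT+\log(1/\epsilon))$ rounds; Anari et al. (2026, Lemma 12) give a recent statement. Parallel Newton methods (Gonzalez, 2026) and multigrid methods (Araújo et al., 2026) are likewise analyzed through approximation error. These rates do not apply to a rounded update, which is discontinuous.

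**Exact Parallel Simulation.** The closest work concerns Markov chains. Liu & Yin (2022) simulate single-site dynamics exactly by iterating with shared random bits under a Dobrushin-type condition. Grazzi & Zanella (2025) do so for Metropolis chains, and Yao et al. (2026) analyze Picard iteration for discrete diffusion in expected Hamming distance. Our Algorithm 1 is PASO with rounding and zero tolerance, and its window rule is essentially the Online Picard rule of Grazzi & Zanella. Its analysis adapts the disagreement-propagation argument of these papers. To our knowledge, its consequences for optimizers, Algorithm 2 and the lower bounds are new.

**Tools.** Deciding a random update before its input is fully known is the idea behind bounding chains (Huber, 2004). Estimating many row norms by random projection follows Spielman & Srivastava (2011). Our lower bounds use the round-by-round hiding scheme of Nemirovski (1994) and Gaussian conditioning as in Simchowitz et al. (2018).

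## 3. Proposed Method

### 3.1. Preliminary: Gradient Descent with Stochastic Rounding

Let $f_t=\mathcal L(\cdot,\zeta_t)$ be the loss on mini-batch $\zeta_t$. A *grid* is a set $\mathbb G\subset\mathbb R$, unbounded in both directions, whose gaps are at least $\Delta>0$. This covers fixed point and floating point without overflow.

If $a^-\le a<a^+$ for consecutive grid points $a^\pm$, put $Q(a,u)=a^+$ when $u<(a-a^-)/(a^+-a^-)$, and $Q(a,u)=a^-$ otherwise. On $\mathbb Z$ this is $\lceil a-u\rceil$. The seed $U=(U_{t,i})$ consists of independent uniform variables on $[0,1)$, independent of the data. Write $Q_t(x)_i=Q(x_i,U_{t,i})$.

**Definition 3.1** (Rounded GD Procedure). From $w_0\in\mathbb G^n$, the sequential trajectory is
$$w_{t+1}=Q_t\big(w_t-\eta_tg_t(w)\big),\qquad 0\le t<T,\tag{1}$$
where $g_t(w)$ is computed from the stochastic gradients at $w_0,\dots,w_t$. For SGD, $g_t(w)=\nabla f_t(w_t)$.

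A *round* consists of at most $p$ simultaneous queries. Each query returns a gradient $\nabla f_t(x)$ or a Hessian-vector product $\nabla^2f_t(x)v$, for any chosen $t,x,v$. Algorithms know $U$, may be randomized, and may compute freely between rounds.

An algorithm *solves* a class in $K$ rounds if, on every loss sequence in the class, it outputs $w_T$ with probability at least $1/2$. By Markov's inequality, lower bounds for this notion also bound the expected rounds of always-correct algorithms, up to a factor of two. Throughout, $c$ and $C$ are positive absolute constants, and unmarked norms are Euclidean or spectral.

### 3.2. Motivation

Without randomness in the update, the bound $K\le T$ cannot be improved.

**Proposition 3.2** (Seriality (see App. C.2 for proof)). *Let $\eta,L>0$ and $2^n\ge4pT$. Suppose SGD starts at $0$ and either uses real arithmetic or rounds to the nearest point of $\Delta\mathbb Z^n$. Solving the class of losses with bounded, $L$-Lipschitz gradients requires $K\ge T$.*

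The intuition under (1) is different. An error of one grid unit changes the gradient by at most $\sqrt nL\Delta$ in $\ell_1$ norm. On average it therefore alters at most $\sqrt n\,\eta L$ roundings at each later step. When this number is small, errors spread slowly enough for parallel sweeps to remove them.

### 3.3. Solving the Rounded System within a Sliding Window

Let $\mathcal F_t$ be generated by $(\zeta_u,U_u)_{u<t}$. A sequence $X$ is *predictable* if each $X_t$ is $\mathcal F_t$-measurable.

**Assumption 3.3** (Lipschitz in Mean). There are $L_1,M_1>0$ such that, for all predictable $\mathbb G^n$-valued $X,Y$,
$$\mathbb E\|g_t(X)-g_t(Y)\|_1\le L_1\max_{u\le t}\mathbb E\|X_u-Y_u\|_1,\qquad\mathbb E\|g_t(X)\|_1\le M_1.$$

Suppose, as Lu et al. do, that gradients are $L$-Lipschitz and bounded by $M$. Then the assumption holds in the following cases (App. A.1).

- **SGD:** $L_1=\sqrt nL$ and $M_1=\sqrt nM$. Momentum $\beta$ multiplies both by $1/(1-\beta)$.
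- **Adam,** with update $\hat m/\sqrt{\hat v+\epsilon}$: $L_1=\sqrt nL(\epsilon^{-1/2}+M^2\epsilon^{-3/2})$ and $M_1=\sqrt nM\epsilon^{-1/2}$.
- **SignSGD,** when the gradient carries fresh, independent additive noise with coordinate densities at most $1/\sigma$: $L_1=2\sqrt nL/\sigma$ and $M_1=n$. With constant $\eta$ and $\mathbb G=\eta\mathbb Z$, no rounding occurs, so this case holds in real arithmetic.

**Algorithm 1** (Zero-Tolerance Sliding Window). Set $a_0=0$ and $\hat w^0_t=w_0$ for all $t$. For $k=0,1,\dots$, while $a_k<T$:

1. Evaluate concurrently the gradients at $\hat w^k_t$ for $a_k\le t<\min\{a_k+p,T\}$.
2. Set $\hat w_0^{k+1}=w_0$ and
$$\hat w^{k+1}_{t+1}=Q_t\big(\hat w^{k+1}_t-\mathbf 1\{t<a_k+p\}\,\eta_tg_t(\hat w^k)\big).\tag{2}$$
3. Set $a_{k+1}=\min\big(\{t:\hat w_t^{k+1}\ne\hat w_t^k\}\cup\{a_k+p,T\}\big)$.

Only the window needs updating: earlier weights do not change, and later ones copy its last entry.

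**Theorem 3.4** (Exact Convergence (see App. A for proof)). *Under Assumption 3.3, Algorithm 1 always returns the trajectory (1), after $K\le T$ rounds. Moreover,*
$$\mathbb EK\le\sum_{t<T}\ln(1+\mathrm eL_1\eta_t)+\Big\lceil\frac Tp\Big\rceil(b+3),\qquad b=\ln\max\Big\{1,\frac{2M_1}{L_1\Delta}\Big\}.$$

For SGD, $b=\ln\max\{1,2M/(L\Delta)\}$ measures the number of bits of precision.

### 3.4. Resolving Only the Doubtful Roundings

Most roundings can be decided from an approximate update, because their thresholds are far from it. Our second algorithm computes an error radius for each coordinate of each update, and so isolates a short list of doubtful roundings. Since Hessians are symmetric, one Hessian-vector product supplies the row needed to settle each of them.

Consider SGD with constant step size on $\Delta\mathbb Z^n$. Replacing $f_t(x)$ by $f_t(\Delta x)/(L\Delta^2)$ gives $\Delta=L=1$ and step size $h=\eta L$. With $M,L,\Delta$ in the original units, put
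$$\ell=\ln\Big(nT\Big(3+\frac M{L\Delta}\Big)\Big),\qquad s=\Big\lfloor\min\Big\{T,\,p,\,\frac1{2h},\,\frac{\sqrt{p/n}}h\Big\}\Big\rfloor.$$
If $s=0$, run sequentially. Otherwise process consecutive blocks of $s$ steps, reducing $s$ for the last block if necessary. Let $N=ns$, $m=\lceil C\ell\rceil$ and $k_*=\lceil\log_2\log_2(2N)\rceil$. Vectors in $\mathbb R^N$ are indexed by pairs $\alpha=(t,i)$.

**Algorithm 2** (One Block, with Steps Renumbered from $0$).

1. Starting from the constant path $w_0$, apply the map $\mathcal P(x)_t=w_0-h\sum_{u<t}\nabla f_u(x_u)$ a total of $m$ times. Call the result $\bar w$, and write $H_t=\nabla^2f_t(\bar w_t)$.
2. Define
$$(Bx)_t=-hH_t\sum_{u<t}x_u,\qquad q_t=-h\nabla f_t(\bar w_t)-hH_t(w_0-\bar w_t).$$
Let $D=I+B+\dots+B^{m-1}$ and $A=DB$. Set $y^0=Dq$ and $r^0\equiv\infty$.
3. At stage $k$, the doubtful set and its weights are
$$\mathcal C^k=\{\alpha:\operatorname{dist}(y^k_\alpha-U_\alpha,\mathbb Z)\le r^k_\alpha\},\qquad v_\alpha^k=\mathbf 1\{\alpha\in\mathcal C^k\}+\min\{r^k_\alpha,1\}.$$
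For $k<k_*$, draw fresh standard Gaussian vectors $\gamma^{k,1},\dots,\gamma^{k,m}$ and set
$$y^{k+1}=y^0+A\big(\lceil y^k-U\rceil-y^k\big),\qquad r_\alpha^{k+1}=9\sqrt m\Big(\max_{j\le m}\big|\big(A(\sqrt{v^k}\odot\gamma^{k,j})\big)_\alpha\big|+\frac1N\Big).$$
4. Query $H_te_i$ for every $(t,i)\in\mathcal C^{k_*}$.
5. From $\tilde w_0=w_0$, form $\tilde w_{t+1}=\tilde w_t+\lceil\tilde y_t-U_t\rceil$. Outside $\mathcal C^{k_*}$ use $\tilde y_{t,i}=y^{k_*}_{t,i}$. Inside it use
$$\tilde y_{t,i}=-h\big(\partial_if_t(\bar w_t)+\langle H_te_i,\tilde w_t-\bar w_t\rangle\big).$$
6. Check in one round that $\tilde w$ satisfies (1). If it does not, run the block sequentially.

**Theorem 3.5** (Exact Convergence with Lipschitz Hessians (see App. B for proof)). *Suppose $\|\nabla^2f_t\|\le L$, the Hessians are $\rho$-Lipschitz, $\|\nabla f_t(w_t)\|\le M$ along the sequential trajectory, and $\rho\Delta\le L/(n^2T^3)$. Algorithm 2 always returns the trajectory (1), and*
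$$\mathbb EK\le C\ell^3\Big(1+\frac Tp+\Big(1+\sqrt{\frac np}\Big)\eta LT\Big).$$

The precision condition asks for $O(\log(nT))$ bits below the scale $L/\rho$. It is vacuous for quadratics.

## 4. Efficiency Analysis

The next two results concern SGD on $\Delta\mathbb Z^n$ from $w_0=0$.

**Theorem 4.1** (Lower Bound for Lipschitz Gradients (see App. C.3 for proof)). *Let $\eta_tL\le1$ for all $t$, and $n\ge C\ln^2(3pT)$. Solving the class of convex losses with $L$-Lipschitz gradients of norm at most $L\Delta\sqrt n$ requires*
$$K\ge c\sum_{t<T}\min\Big\{1,\frac{\sqrt nL\eta_t}{\ln(3pT)}\Big\}-1.$$

**Theorem 4.2** (Lower Bound for Quadratics (see App. C.4 for proof)). *Let $\eta_t=\eta$ with $\eta LT\le1$. Solving the class of quadratics with minimizer $\frac\Delta2\mathbf 1$ and Hessian eigenvalues in $[L/4,3L/4]$ requires*
$$K\ge c\min\Big\{T,\frac{\sqrt{n/p}\;\eta LT}{\ln^2(3nT)}\Big\}-1.$$

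The term $T/p$ is also necessary when $M\ge\Delta/\eta$. Take linear losses that move one coordinate by independent uniform amounts in $\{-\Delta,0,\Delta\}$. A single unqueried loss then limits the success probability to $1/3$.

*Table 1.* Rounds for exact recovery of SGD with constant $\eta\le1/L$, under the hypotheses above. Logarithms and additive constants are omitted, and all entries are capped at $T$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Real arithmetic or nearest rounding | $T$ | $T$ |
| Stochastic rounding, Lipschitz gradient | $T/p+\sqrt n\,\eta LT$ | matching |
| Stochastic rounding, Lipschitz Hessian, fine grid | $T/p+(1+\sqrt{n/p})\,\eta LT$ | matching for $\eta LT\le1$ |

Three conclusions follow.

- **Speedup without Error.** For $\eta=1/(L\sqrt T)$ and $p\ge\sqrt{T/n}$, Algorithm 1 takes $\tilde O(\sqrt{nT})$ rounds. With $p\ge n+\sqrt T$, Algorithm 2 takes $\tilde O(\sqrt T)$.
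- **Cost of Exactness.** With only Lipschitz gradients, the factor $\sqrt n$ over the approximate Picard bound is unavoidable for polynomially many processors.
- **Scalability.** For $p\le T$, Algorithm 1 has near-linear speedup up to $p=1/(\sqrt n\,\eta L)$. Algorithm 2 extends this range to the square of that number, or to $1/(\eta L)$ if that is smaller.

### 4.1. Limitations and Discussion

We count oracle rounds. The scans in (2) and in Step 5 make no queries but are sequential in $t$. Only weights are rounded; gradients and optimizer buffers are treated as exact. The gains require small step sizes, and we report no experiments. Theorem 3.5 covers only constant-step SGD on a uniform grid, and we have not proved it optimal when $\eta LT\gg1$.

## 5. Conclusion

The guarantee $K\le T$ is optimal for deterministic arithmetic, but stochastic rounding allows exact step-parallel training in far fewer rounds. Under Lipschitz gradients, the sliding window is optimal up to logarithms. With a Lipschitz Hessian and a fine grid, additional processors remove the polynomial dependence on dimension.

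## A. Proof of Theorem 3.4

### A.1. Assumptions and Lemmas

We first verify the examples. For SGD and momentum, use $\|x\|\le\|x\|_1\le\sqrt n\|x\|$. For Adam, each coordinate satisfies
$$|g-g'|\le\epsilon^{-1/2}|\hat m-\hat m'|+\tfrac M2\epsilon^{-3/2}|\hat v-\hat v'|.$$
Here $\hat m$ and $\hat v$ are fixed convex combinations of past gradients and their squares, and squaring is $2M$-Lipschitz on $[-M,M]$. Summing over coordinates gives the stated constant. For SignSGD, use $\mathbb E|\operatorname{sign}(a+\xi)-\operatorname{sign}(a'+\xi)|\le2|a-a'|/\sigma$.

**Lemma A.1.** *For uniform $u$, $\mathbb E|Q(a,u)-Q(a',u)|=|a-a'|$.*

*Proof.* The map $Q(\cdot,u)$ is nondecreasing, and $\mathbb EQ(a,u)=a$. ∎

Continue the iteration formally after termination. Let $\chi_k$ be the first index at which $\hat w^k$ differs from $w$, or $\infty$ if there is none.

**Lemma A.2.** *We have $a_k<\chi_k$ and $a_{k+1}=\min\{\chi_k,a_k+p,T\}$. Both $\hat w^k_t$ and $\min\{a_k,t+1\}$ are $\mathcal F_t$-measurable.*

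*Proof.* Clearly $a_0<\chi_0$. Put $a'=\min\{\chi_k,a_k+p,T\}$. For $t<a'$, Eq. (2) uses the true update, so $\hat w^{k+1}=w$ on $[0,a']$. The two sweeps therefore agree before $a'$, and they differ at $a'$ if $a'=\chi_k$. Hence $a_{k+1}=a'<\chi_{k+1}$.

Measurability follows by induction on $k$. The indicator in (2) is determined by $\min\{a_k,t+1\}$, so $\hat w^{k+1}$ is predictable. Also, $\min\{a_{k+1},t+1\}$ is determined by $\min\{a_k,t+1\}$ and $\min\{\chi_k,t+1\}$, both of which are $\mathcal F_t$-measurable. ∎

In particular, the output is correct and $K\le T$.

### A.2. Proof of the Round Bound

**Step 1: Reduction to one block.** Fix $t_0<t_1\le\min\{t_0+p,T\}$. Let $\tau$ be the first $k$ with $a_k\ge t_0$, and put $X^j=\hat w^{\tau+j}$. By Lemma A.2, $\tau$ is $\mathcal F_{t_0}$-measurable and $X^j=w$ on $[0,t_0]$. Thus $X^j$ is predictable. For $k\ge\tau$ and $t<t_1$, the indicator in (2) equals one.

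**Step 2: Propagation of disagreements.** Let $S_j(t)$ be the $j$-th elementary symmetric polynomial in the numbers $L_1\eta_u$, $t_0\le u<t$. Then $S_0=1$ and $S_{j+1}(t)=\sum_{u=t_0}^{t-1}L_1\eta_uS_j(u)$. We claim that
$$d_t^j:=\mathbb E\|g_t(X^j)-g_t(w)\|_1\le2M_1S_j(t),\qquad t_0\le t<t_1.$$
The case $j=0$ is immediate. The arguments of $Q_t$ in (1) and in the recursion for $X^{j+1}$ are jointly independent of $U_t$. Lemma A.1 and the claim for $j$ therefore give
$$\mathbb E\|X^{j+1}_t-w_t\|_1\le\sum_{u=t_0}^{t-1}\eta_ud^j_u\le\frac{2M_1}{L_1}S_{j+1}(t).$$
The right side is nondecreasing in $t$, so Assumption 3.3 yields the claim for $j+1$.

**Step 3: Exact agreement.** Distinct grid vectors are at least $\Delta$ apart. By Lemma A.1, $X^{j+1}$ first differs from $w$ at index $t+1$ with probability at most $\eta_td_t^j/\Delta$. Put $\Gamma=\sum_{t_0\le t<t_1}\ln(1+\mathrm eL_1\eta_t)$. Since $\sum_j\mathrm e^jS_j(t_1)=\mathrm e^\Gamma$, summing over $t$ shows that, for $j\ge1$,
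$$\Pr(X^j\ne w\text{ on }[0,t_1])\le\mathrm e^bS_j(t_1)\le\mathrm e^{b+\Gamma-j}.$$
Let $J$ be the first $j\ge1$ with agreement on $[0,t_1]$. Then
$$\mathbb EJ\le1+\int_0^\infty\min\{1,\mathrm e^{b+\Gamma-x}\}\,dx=b+\Gamma+2.$$
Lemma A.2 gives $a_{\tau+J+1}\ge t_1$. Summing over $\lceil T/p\rceil$ blocks proves the theorem. ∎

## B. Proof of Theorem 3.5

### B.1. Notation and Problem Restatement

Step 6 guarantees correctness. If $s=0$, the claimed bound exceeds $T$. Otherwise the number of blocks is $O(1+T/p+hT+hT\sqrt{n/p})$, so it suffices to show that each block costs $O(\ell^3)$ rounds in expectation.

Condition on the losses and on earlier blocks. In normalized units,
$$hs\le\tfrac12,\qquad hs\sqrt n\le\sqrt p,\qquad\rho\le n^{-2}T^{-3}.$$
Write $y_t=-h\nabla f_t(w_t)$ and $\varepsilon=\lceil y-U\rceil-y$, so that $w_{t+1}-w_t=y_t+\varepsilon_t$.

We use Theorem 2.1 of Bercu & Touati (2008). Let $Z$ be a finite sum of square-integrable martingale differences $d_j$, and put $S=\sum_j(d_j^2+\mathbb E[d_j^2\mid\text{past}])$. Then, for $x,\lambda>0$,
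$$\Pr(|Z|\ge x,\ S\le\lambda)\le2\mathrm e^{-x^2/(2\lambda)}.\tag{3}$$

### B.2. Phase 1: Linearization

In the norm $\max_t\|x_t\|$, the map $\mathcal P$ is $\frac12$-Lipschitz. The path $w$ is within $s\sqrt n$ of $\mathcal P(w)$ and within $M+s\sqrt n$ of the constant path. Hence
$$\|w_t-\bar w_t\|\le2s\sqrt n+2^{-m}(M+s\sqrt n)\le3s\sqrt n.$$
Taylor's theorem now gives
$$y=q+B(y+\varepsilon)+\nu,\qquad\sum_t\|\nu_t\|\le hs\cdot\tfrac92\rho s^2n\le\frac3{nT}.\tag{4}$$
We have $\|B\|\le hs\le\frac12$, and every column of $B$ has norm at most $h\sqrt s$. Therefore
$$\|A\|\le1,\qquad\|Ae_\beta\|\le2h\sqrt s.\tag{5}$$
Solving (4),
$$y-y^0-A\varepsilon=B^m(I-B)^{-1}(q+B\varepsilon)+(I-B)^{-1}\nu.$$
Since $\|q+B\varepsilon\|=\|(I-B)y-\nu\|\le2M+3$, our choice of $m$ ensures
$$\|y-y^0-A\varepsilon\|\le7/N.\tag{6}$$

### B.3. Phase 2: Validity of the Radii

Neither $A$ nor $y^0$ depends on the block's seed. Moreover, $A_{\alpha\beta}=0$ unless $\beta$ belongs to an earlier step than $\alpha$. Thus, given the Gaussian vectors, $y_t$, $y_t^k$ and $r_t^k$ depend only on $U_0,\dots,U_{t-1}$.

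Call stage $k$ *valid* if $|y_\alpha-y^k_\alpha|\le r_\alpha^k$ for all $\alpha$. Stage $0$ is valid. Fix $k<k_*$ and put
$$\delta=y-y^k,\qquad\xi=\lceil y-U\rceil-\lceil y^k-U\rceil-\delta.$$
Order the pairs by step and then by coordinate. Given the past and the Gaussian vectors, the difference of ceilings at $\beta$ lies in $\{\lfloor\delta_\beta\rfloor,\lceil\delta_\beta\rceil\}$ and has mean $\delta_\beta$. So the $\xi_\beta$ are martingale differences, with $|\xi_\beta|\le1$ and conditional variance at most $\min\{|\delta_\beta|,1\}$.

If stage $k$ is valid and $\beta\notin\mathcal C^k$, the two ceilings coincide and $\xi_\beta=-\delta_\beta$. Consequently, at a valid stage,
$$\xi_\beta^2+\mathbb E[\xi_\beta^2\mid\text{past}]\le2v_\beta^k\quad\text{for every }\beta.\tag{7}$$

Put $\sigma_\alpha^2=\sum_\beta A_{\alpha\beta}^2v_\beta^k$. Apply (3) to $Z=(A\xi)_\alpha$, for which $S\le2$ by (5). Use $x=\sqrt{2m\lambda}$ for each $\lambda=2^jN^{-2}\le4$, $j\ge0$. Outside an event of probability $O(\mathrm e^{-m}\log(2N))$, we get $|Z|\le2\sqrt m\max\{\sqrt S,1/N\}$. At a valid stage, (7) gives $S\le2\sigma_\alpha^2$.

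Let $\hat\sigma_\alpha$ be the maximum in Step 3. Given $v^k$, it is the largest absolute value among $m$ independent $\mathcal N(0,\sigma_\alpha^2)$ variables. Hence $\hat\sigma_\alpha\ge\sigma_\alpha/2$ except with probability $2^{-m}$.

Outside these exceptional events, (6) and the validity of stage $k$ imply
$$|y_\alpha-y_\alpha^{k+1}|\le|(A\xi)_\alpha|+\frac7N\le6\sqrt m\,\hat\sigma_\alpha+\frac{2\sqrt m+7}N\le r_\alpha^{k+1}.$$
By a union bound over $\alpha$ and $k$, all stages are valid with probability at least $1-1/T$.

### B.4. Phase 3: Size of the Doubtful Set

Let $V_k=\max\{1,\mathbb E\sum_\alpha v^k_\alpha\}$, so $V_0=2N$. Since $U_\alpha$ is independent of $(y_\alpha^k,r_\alpha^k)$, we have $\mathbb Ev^k_\alpha\le3\,\mathbb Er_\alpha^k$. Also $\mathbb E[\hat\sigma_\alpha\mid v^k]\le\sqrt m\,\sigma_\alpha$. By Cauchy–Schwarz and (5),
$$\mathbb E\sum_\alpha\sigma_\alpha\le\sqrt{N\cdot4h^2s\,V_k}\le2\sqrt{pV_k}.$$
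It follows that $V_{k+1}\le81m\sqrt{pV_k}$, and by induction $V_k\le(81m)^2p\,(2N)^{2^{-k}}$. Thus $\mathbb E|\mathcal C^{k_*}|=O(m^2p)$.

### B.5. Phase 4: Counting Rounds

The remainder $\nu_t$ depends only on $U_0,\dots,U_{t-1}$. By Lemma A.1 and (4), $\lceil y-\nu-U\rceil=\lceil y-U\rceil$ except with probability at most $\mathbb E\|\nu\|_1\le3/T$.

Suppose this equality holds and stage $k_*$ is valid. If $\tilde w_t=w_t$, then Step 5 uses $y_\alpha-\nu_\alpha$ at each doubtful pair of step $t$, and so rounds it correctly. Every other pair is rounded correctly by validity. By induction, $\tilde w=w$. The sequential fallback therefore costs at most $4s/T\le4$ rounds in expectation.

Because $s\le p$, an application of $\mathcal P$ or $B$ takes one round. Steps 1–3 take $O(m^2(k_*+1))$ rounds, and Step 4 takes $O(m^2)$ in expectation. The total is $O(\ell^3)$. ∎

## C. Proofs of the Lower Bounds

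### C.1. Notation and Lemmas

Normalize $\Delta=L=1$ and write $h_t=\eta_tL$. We draw the losses at random, independently of $U$. The *history* after $k$ rounds consists of $U$, the algorithm's coins and all answers received.

**Bumps.** Let $\psi(u)=(1-4u)_+^3$. Given sign vectors $\sigma(v)\in\{\pm1\}^n$ for $v$ in a subset of $\mathbb Z^n$, define
$$\Psi_\sigma(x)=\frac1{400\sqrt n}\sum_v\psi(\|x-v\|^2)\langle\sigma(v),x-v\rangle.$$
The summands are $C^2$ and vanish outside disjoint open balls of radius $1/2$. Using $|\psi'|\le12$ and $|\psi''|\le96$, we get
$$\|\nabla\Psi_\sigma\|\le\frac7{400},\qquad\|\nabla^2\Psi_\sigma\|\le\frac{84}{400}<\frac14,\qquad\nabla\Psi_\sigma(v)=\frac{\sigma(v)}{400\sqrt n}.$$
Each query depends on at most one $\sigma(v)$, and we let it *reveal* that vector. All signs below are independent and uniform.

**The cube chain.** Let $o=\frac12\mathbf 1$, $h_t\le1$, and let $\pi_t$ be maps with $\|\pi_t(v)\|_\infty\le1/16$. Starting from $w_0=0$, consider
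$$Y_t=w_t-\tfrac{h_t}2(w_t-o)-h_t\pi_t(w_t),\qquad w_{t+1}=Q_t(Y_t).\tag{8}$$
The number $Y_{t,i}$ is within $h_t/16$ of $h_t/4$ if $w_{t,i}=0$, and of $1-h_t/4$ if $w_{t,i}=1$. So the chain stays in $\{0,1\}^n$, and $w_{t+1,i}=\mathbf 1\{U_{t,i}<Y_{t,i}\}$.

Call $(t,i)$ *quiet* if $U_{t,i}\in[3h_t/8,1-3h_t/8)$. A quiet coordinate does not change.

Fix $\kappa\le1/8$. Let $I_{t,i}$ be an open interval of length $\kappa h_t$, determined by the losses and $U_0,\dots,U_{t-1}$, with center within $h_t/16$ of $h_t/4$ or of $1-h_t/4$. Call $(t,i)$ *marked* if $U_{t,i}\in I_{t,i}$. A marked pair is not quiet.

Given a block $\mathcal B$ of consecutive steps and a later time $t^*$, call a pair $(u,i)$ with $u\in\mathcal B$ *lasting* if it is marked and $(t,i)$ is quiet for $u<t<t^*$. In that case $w_{t,i}=w_{u+1,i}$ for $u<t\le t^*$.

**Lemma C.1.** *Suppose $\sum_{\min\mathcal B\le t<t^*}h_t\le4$, and let $\mu=4^{-4}\kappa n\sum_{u\in\mathcal B}h_u$. There are at least $\mu/2$ lasting pairs, except with probability $\mathrm e^{-\mu/8}$.*

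*Proof.* Given the losses and earlier seeds, the pairs of step $t$ are independent. Each is marked with probability $\kappa h_t$ and quiet with probability $1-3h_t/4\ge4^{-h_t}$. These probabilities are fixed, so the labels of all pairs are independent. Each coordinate has at most one lasting pair. The count is therefore binomial with mean at least $\mu$, and Chernoff's bound applies. ∎

### C.2. Proof of Proposition 3.2

Place bumps on all of $\mathbb Z^n$. For nearest rounding, take
$$f_t(x)=-\langle\mathbf 1,x\rangle/(2h)+\min\{1,1/h\}\,\Psi_{\sigma_t}(x).$$
Then $w_{t+1}=w_t+(\mathbf 1-\sigma_t(w_t))/2$.

For real arithmetic, choose an integer $a\ge400\sqrt n/h$ and take
$$f_t(x)=\frac{400\sqrt n}{ha}\,a^{-2t}\,\Psi_{\sigma_t}(a^tx).$$
Then $a^tw_t\in\mathbb Z^n$ and $w_{t+1}=w_t-a^{-t-1}\sigma_t(a^tw_t)$. In both cases the gradients are bounded and $1$-Lipschitz.

Call a step *hidden* if the sign vector that the trajectory uses there is unrevealed. Given the history, unrevealed signs remain independent and uniform. So for any $x$,
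$$\Pr(w_t=x,\text{ step }t-1\text{ hidden}\mid\text{history})\le2^{-n}.$$
Consider the invariant that, after $k$ rounds, all steps $t\ge k$ are hidden. A query in round $k+1$ can break it only by guessing some $w_t$ with $t\ge k+1$. If $K<T$, the output is one more such guess. The success probability is thus at most $(pK+1)2^{-n}\le1/4$. ∎

### C.3. Proof of Theorem 4.1

**Step 1: The instance.** Let $\Phi(x)=\frac14\|x-o\|^2$ for $\|x-o\|\le\sqrt n$, continued linearly in the radius so that it is $C^1$. Put $f_t=\Phi+\Psi_{\sigma_t}$, with bumps on $\{0,1\}^n$. The bumps lie inside the ball, so $f_t$ is convex and its gradient is $1$-Lipschitz with norm at most $\sqrt n$. SGD follows (8) with $\pi_t(v)=\sigma_t(v)/(400\sqrt n)$.

Center $I_{t,i}$ at $w_{t,i}-\frac{h_t}2(w_{t,i}-\frac12)$, and take $\kappa=1/(200\sqrt n)$. At a marked pair, $w_{t+1,i}=1$ exactly when $\sigma_t(w_t)_i=-1$.

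**Step 2: Blocks.** Here let $\ell=\ln(3pT)$ and $H=32\cdot200\cdot4^4\,\ell/\sqrt n$. The hypothesis on $n$ gives $H\le1$. Scan the steps, closing a block as soon as its step sizes sum to at least $H$. This yields $J$ complete blocks and a possibly empty remainder, numbered $J+1$. In each block, $\sum h_t\le2$ and $\sum\min\{1,h_t/H\}\le2$. Hence
$$J\ge\tfrac12\sum_t\min\{1,h_t/H\}-1.\tag{9}$$
For block $j\le J$, let $t^*$ be the time just after block $j+1$, which is $T$ when $j=J$. Let $\mathcal G$ be the event that every complete block has at least $16\ell$ lasting pairs. Lemma C.1 gives $\Pr(\mathcal G^c)\le T\mathrm e^{-4\ell}\le1/81$.

**Step 3: Hidden blocks are unpredictable.** Call block $j$ *hidden* if $\sigma_u(w_u)$ is unrevealed for every step $u$ in it. Fix a history, a vertex $x$, and a time $t$ in block $j+1$ (or $t=T$ when $j=J$). Expose the trajectory in order.

At a step $u$ of block $j$, the set of lasting pairs is determined by $w_u$ and $U$; let $n_u$ be its size. If $\sigma_u(w_u)$ is unrevealed, the resulting $n_u$ bits are independent fair coins. Therefore
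$$\prod_u2^{n_u}\mathbf 1\{\sigma_u(w_u)\text{ is unrevealed and these bits agree with }x\}$$
has expectation at most one. Markov's inequality gives
$$\Pr(w_t=x,\ \mathcal G,\ \text{block }j\text{ hidden}\mid\text{history})\le2^{-16\ell}.\tag{10}$$

**Step 4: Induction on rounds.** Suppose $K<J$. Consider the invariant that, after $k$ rounds, all blocks numbered above $k$ are hidden. A query in round $k+1$ can break it only by guessing $w_t$ in a block numbered at least $k+2$, whose predecessor is hidden. The output must guess $w_T$ while block $J$ is hidden. By (10), the success probability is at most $(pK+1)2^{-16\ell}+1/81<1/2$. So $K\ge J$, and (9) completes the proof. ∎

### C.4. Proof of Theorem 4.2

**Step 1: The instance.** The bound is trivial if $p>n/4$, so assume $p\le n/4$. Here let $\ell=\ln(3nT)$ and
$$R=C_1\sqrt\ell,\qquad\theta=\frac{h\sqrt p}{16R\sqrt n},\qquad\phi=\frac\theta{3R},\qquad s=\Big\lceil\frac{C_2\ell^2\sqrt{p/n}}h\Big\rceil.$$
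We choose $C_1$ large, and then $C_2$ large.

Let $W_t$ be independent symmetric matrices whose entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ off it. Put
$$G_t=\frac{W_t}{16R\sqrt n},\qquad f_t(x)=\tfrac12(x-o)^\top\big(\tfrac12I+G_t\big)(x-o).$$
Let $w$ follow (8), with $\pi_t(v)$ equal to $G_t(v-o)$ clipped coordinatewise to $[-\frac1{16},\frac1{16}]$. Take $I_{t,i}=(Y_{t,i}-\phi,Y_{t,i}+\phi)$ and $t^*=T$, and form $\lfloor T/s\rfloor$ blocks of length $s$. Lemma C.1 applies with
$$\mu=2\cdot4^{-4}\phi ns\ge c\,(C_2/C_1^2)\,p\ell.$$

Let $\mathcal G$ be the event that no clipping occurs along $w$, that $\|G_t\|\le1/4$ for all $t$, and that each block has at least $\mu/2$ lasting pairs. Given $w_t$, each coordinate of $G_t(w_t-o)$ is a centered Gaussian of variance at most $(16R)^{-2}$. Together with the standard bound $\Pr(\|W_t\|>2\sqrt n+x)\le2\mathrm e^{-x^2/4}$ and Lemma C.1, this gives $\Pr(\mathcal G)\ge15/16$. On $\mathcal G$, the losses belong to the class and $w$ is their SGD trajectory.

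**Step 2: What the queries leave random.** Each query is answered by the product of some $W_t$ with one vector, and we reveal that product. Let $V_t^k$ be the span of these vectors after $k$ rounds, and let $P_t$ project onto its orthogonal complement.

Apply orthogonal invariance one query at a time. Given the history, the $W_t$ are independent, and each is distributed as a known matrix plus $P_tW_t'P_t$, where $W'_t$ is a fresh copy.

Call step $t$ *far* if $x_t=P_t(w_t-o)$ has norm at least $\sqrt p$. Given the history and $w_0,\dots,w_t$, the vector $W_t(w_t-o)$ is Gaussian with covariance $\|x_t\|^2P_t+x_tx_t^\top$. At a far step this dominates $pP_t$. On an enlarged probability space, the unclipped value of $Y_t$ can then be written as
$$Y_t'=\tilde Y_t+\theta P_tz_t,\tag{11}$$
where $z_t$ is standard Gaussian and independent of $\tilde Y_t$ and of the past. At other steps, let $z_t$ be an independent standard Gaussian.

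**Step 3: A far block with few queries is unpredictable.** Fix the history and a block $\mathcal B$ that has received at most $p$ queries. Let $\mathcal Z$ be the event that $\|z_u\|_\infty\le R$ throughout $\mathcal B$. It fails with probability at most $2nT\mathrm e^{-R^2/2}$. We claim that, for every vertex $x$ and every time $t$ after $\mathcal B$,
$$\Pr(w_t=x,\ \mathcal G,\ \mathcal Z,\ \text{all steps of }\mathcal B\text{ far}\mid\text{history})\le(7R^2\sqrt n)^p(5/6)^{\mu/2}.\tag{12}$$

For $u\in\mathcal B$, let $\mathcal Q_u$ be the set of coordinates that are quiet at all later steps. It depends only on $U$. Define
$$F_u=\mathbf 1\{u\text{ far},\ \|z_u\|_\infty\le R\}\prod_{i\in\mathcal Q_u}\mathbf 1\big\{\mathbf 1\{U_{u,i}<Y'_{u,i}\}=x_i\big\}\Big(1+\tfrac15\mathbf 1\{|U_{u,i}-Y'_{u,i}|<\phi\}\Big).$$
On the event in (12), $\prod_uF_u\ge(6/5)^{\mu/2}$. Since $\sum_{u\in\mathcal B}\dim V_u^k\le p$, it suffices by Markov's inequality to prove
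$$\mathbb E[F_u\mid\text{past}]\le(7R^2\sqrt n)^{\dim V_u^k}.\tag{13}$$

Condition also on $\tilde Y_u$. Take a $1/(3R)$-net of the ball of radius $R\sqrt n$ in $V_u^k$, of size at most the right side of (13). If $\|z_u\|_\infty\le R$, some net point $\omega$ is within $1/(3R)$ of $(I-P_u)z_u$. By (11), $Y_u'$ is then within $\phi$ of $\tilde Y_u+\theta(z_u-\omega)$.

Suppose $x_i=0$; the other case is its mirror image. The $i$-th factor of $F_u$ is then at most
$$\mathbf 1\{z_{u,i}\le a\}\Big(1+\tfrac15\mathbf 1\{z_{u,i}>a-1/R\}\Big),\qquad a=\omega_i+\frac{U_{u,i}+\phi-\tilde Y_{u,i}}\theta.$$
For $|z|\le R$, the Gaussian density at $z+1/R$ is at least $\mathrm e^{-3/2}>1/5$ times the density at $z$. So, for fixed $\omega$, the displayed bound times $\mathbf 1\{|z_{u,i}|\le R\}$ has expectation at most
$$\Pr(z\le a)+\Pr(a<z\le a+1/R)\le1.$$
For fixed $\omega$ these bounds are independent across $i$. Summing over the net proves (13), and hence (12).

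**Step 4: Few vertices lie near a subspace.** Let $\dim V\le p$. Cover the ball of radius $\sqrt n/2$ in $V$ by at most $(1+\sqrt n)^p$ unit balls. If $\operatorname{dist}(x-o,V)<\sqrt p$ for a vertex $x$, then $x-o$ is within $2\sqrt p$ of one of their centers. Two vertices assigned to the same center differ in at most $16p$ coordinates. So there are at most $(n+1)^{17p}$ such vertices.

**Step 5: Induction on rounds.** Suppose $2K+1\le\lfloor T/s\rfloor$. Put $j_0=0$. Let $j_{k+1}$ be the first block after $j_k$ that has received at most $p$ queries in the first $k$ rounds. At most $K$ blocks are skipped in total, so $j_{K+1}\le2K+1$ and all these blocks exist.

Let $\mathcal E_k$ be the event that, after $k$ rounds, every step $t$ beyond block $j_k$ with $\dim V_t^k\le p$ is far. The event $\mathcal E_0$ always holds, because $\|w_t-o\|=\sqrt n/2\ge\sqrt p$.

On $\mathcal E_k$, all steps of block $j_{k+1}$ are far. This block and the spaces $V_t^{k+1}$ are determined by the history after $k$ rounds. Steps 3 and 4 therefore give
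$$\Pr(\mathcal G\cap\mathcal E_k\cap\mathcal E_{k+1}^c)\le2nT\mathrm e^{-R^2/2}+T(n+1)^{17p}(7R^2\sqrt n)^p(5/6)^{\mu/2}\le\frac1{16T},$$
by the choice of $C_1$ and $C_2$. Applying Step 3 to block $j_{K+1}$ gives the same bound for the probability that $\mathcal G$ and $\mathcal E_K$ hold and the output equals $w_T$.

Since $K+1\le T$, the algorithm succeeds with probability at most $1/16+1/16=1/8$. An algorithm solving the class would succeed with probability at least $15/32$. Hence $2K\ge\lfloor T/s\rfloor$, which proves the theorem. ∎
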